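\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Am}{\mathbf{A}}
\newcommand{\Vm}{\mathbf{V}}
\newcommand{\ev}{\mathbf{e}}
\newcommand{\rv}{\mathbf{r}}
\newcommand{\sv}{\mathbf{s}}
\newcommand{\uv}{\mathbf{u}}
\newcommand{\xv}{\mathbf{x}}
\newcommand{\yv}{\mathbf{y}}
\newcommand{\zv}{\mathbf{z}}
\newcommand{\omv}{\boldsymbol{\omega}}
\newcommand{\sgv}{\boldsymbol{\sigma}}
\newcommand{\Uc}{\mathcal{U}}
\newcommand{\Wc}{\mathcal{W}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Xc}{\mathcal{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pmax}{P_{\max}}
\newcommand{\Cw}{C_{\mathrm{w}}}
\newcommand{\Csep}{C_{\mathrm{sep}}}
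\newcommand{\Cint}{C_{\mathrm{int}}}
\newcommand{\Cin}{C_{\mathrm{inner}}}
\newcommand{\Rin}{R_{\mathrm{inner}}}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title{Coded Compressed Sensing with Arbitrary Payloads:\\
Integrating Inner and Outer Decoding\\ Doubles the Worst-Case Capacity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Coded compressed sensing (CCS) supports unsourced random access by concatenating an outer code with an inner sparse recovery code.
Amalladinne et al.\ observed that performance improves when the outer code takes part in sparse recovery.
Yet, for uniformly random payloads, separate decoding already reaches the Shannon sum rate.
This article shows that integration becomes indispensable when one deterministic code must serve every combination of payloads.
We consider the real Gaussian multiple access channel with $K \to \infty$ devices and an output list of size $K$.
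Sections have a common size that is much larger than $K$, and each carries a vanishing fraction of the information.
At every signal-to-noise ratio, the largest rate under maximal per-user error is exactly twice as high with integrated decoding as with an inner code that must be decodable on its own.
The former rate equals the capacity of unrestricted codes, although we do not evaluate that capacity.
The converse covers all outer codes, linear or not.
In the low-power limit, the minimum energy per bit is $2 \ln 2$ for separate decoding and $\ln 2$ for integrated decoding.
Any fixed gap to the second value is attained in time polynomial in $K$ and the payload length.
For long payloads and unknown device polarities, the lower bound $2\ln 2$ holds even when the list may contain any vanishing fraction of all payloads, while an integrated decoder with an exhaustive denoiser still approaches $\ln 2$.
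\end{abstract}

\begin{IEEEkeywords}
Unsourced random access, coded compressed sensing, concatenated coding, maximal error probability, uniform sparse recovery.
\end{IEEEkeywords}

\section{Introduction and Background}
\label{section:Introduction}

In unsourced random access~\cite{polyanskiy}, many devices share one codebook and the access point reports which payloads were sent, without attributing them to senders.
Decoding is a sparse recovery problem with one coordinate for each possible payload.
This dimension is exponential in the payload length, so generic solvers are out of reach.
Coded compressed sensing (CCS)~\cite{ccs} makes the problem smaller.
An outer code turns a payload into several short indices, an inner code conveys the indices selected by all the devices, and an outer decoder stitches them back together.

Fengler, Jung, and Caire~\cite{fengler} paired this architecture with a dense sensing matrix and approximate message passing (AMP).
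Their two decoders run one after the other.
For independent and uniform payloads, they showed that this arrangement reaches the Shannon sum rate when the inner decoder is optimal.
Other receivers let the outer code take part in sparse recovery.
In~\cite{enhanced}, the tree decoder removes columns from the sensing matrices of later slots.
Amalladinne, Pradhan, Rush, Chamberland, and Narayanan~\cite{ccsamp} place belief propagation on the outer code inside the AMP denoiser, and they report sizable gains at finite block lengths.
These findings leave a structural question open.
Is there a level of performance that no separately decoded design can reach, whatever its component codes and its complexity, but that integration attains?

We answer this question for codes that must work for every combination of payloads.
The requirement is natural for machine-type traffic.
A codebook is fixed in advance, whereas sensor readings and alarms can be strongly dependent, with a law that the designer does not know.
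It corresponds to the maximal error criterion of information theory, which can reduce the capacity of a multiple access channel~\cite{dueck}, and to uniform recovery in compressed sensing.
All our results are asymptotic in the number of devices $K$.
They concern deterministic encoders and sections of a common size $m \gg K$, each of which carries a vanishing fraction of the information.
The contributions are the following.
\begin{enumerate}
\item We find the largest rate at which an outer code can stitch arbitrary traffic.
Relative to the information content of the sections, it is exactly one half.
Above it, two nearly disjoint sets of payloads produce the same signal (Theorem~\ref{theorem:Half}).
\item We prove that, at every signal-to-noise ratio, integrated decoding of CCS attains the worst-case capacity of unrestricted codes, and separate decoding attains exactly half of it (Theorem~\ref{theorem:Main}).
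The receiver outputs $K$ payloads, as in the standard model.
\item We construct an integrated scheme that approaches the Shannon limit $E_b/N_0 = \ln 2$ for every combination of payloads.
For any fixed gap to this limit, its spectral efficiency is positive and its running time is polynomial in $K$ and the payload length (Theorem~\ref{theorem:Fast}).
Separate decoding requires $3$~dB more.
\item For long payloads, we show that this $3$~dB penalty persists when devices have unknown polarities, and that it then survives very long output lists (Theorem~\ref{theorem:Signs}).
The integrated decoder for this case is not computationally efficient.
\end{enumerate}

Our arguments draw on several earlier ideas.
The converse is related to bounds on short even covers in hypergraphs~\cite{naor,gkm}.
It uses the Kikuchi graphs of~\cite{wein,gkm} and, as in~\cite{hkmms}, it counts walks with distinct labels in a subgraph of large minimum degree.
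A dependency modulo two does not suffice here.
We need an equality between two sums of distinct codewords over the integers.
The use of expanders for sparse recovery follows~\cite{berinde}.
Resolving a short list with a small supplementary transmission recalls list decoding with side information~\cite{sideinfo}, and pruning prefixes with pseudorandom checks appears in~\cite{ccs,gx}.
Uniform recovery in sublinear time is known with $O(K \log M)$ measurements, where $M$ is the number of payloads~\cite{glps,linakos}.
Those guarantees hold up to constant factors, and so they do not determine the energy per bit.

\subsection{Organization}

Section~\ref{section:Model} introduces the model and the two classes of decoders.
Section~\ref{section:Outer} studies outer codes under arbitrary traffic.
Section~\ref{section:Inner} establishes the factor of two.
Section~\ref{section:Energy} treats energy efficiency and decoding complexity, and Section~\ref{section:Conclusion} concludes.
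Three technical proofs appear in the appendices.

\section{System Model and Conceptual Framework}
\label{section:Model}

There are $K$ active devices.
Device $i$ holds a payload $w_i \in [M]$ and transmits $\xv(w_i) \in \mathbb{R}^n$.
The common codebook satisfies $\|\xv(w)\|^2 \le nP/K$ for every $w$, so that $P$ is the total power.
The access point observes
\begin{equation} \label{equation:Channel}
\yv = \sum_{i=1}^K \xv(w_i) + \zv, \qquad \zv \sim \mathcal{N}(\mathbf{0}, \mathbf{I}_n).
\end{equation}
The \emph{traffic vector} $\uv$ records how many devices hold each payload.
It belongs to
\[
\Uc(M) = \left\{ \uv \in \mathbb{Z}_{\ge 0}^M : \|\uv\|_1 = K \right\}.
\]
The receiver returns $\hat{\uv} \in \Uc(M)$, and we measure its performance by
\begin{equation} \label{equation:Pmax}
\Pmax = \max_{\uv \in \Uc(M)} \frac{\E \|\hat{\uv} - \uv\|_1}{2K}.
\end{equation}
The expectation is over the noise.
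For distinct payloads, the quantity being maximized is the usual per-user probability of error.
A payload held by several devices must be reported with its multiplicity.

Put $Q = M/K$.
We only consider sequences of codes along which $K \to \infty$ and $Q \to \infty$.
Then $\ln |\Uc(M)| = (1+o(1)) K \ln Q$, and the \emph{rate} is $R = K \ln Q / n$ nats per channel use.
A rate is \emph{achievable} at power $P$ if some sequence has $\Pmax \to 0$ and at least this rate in the limit.
The supremum of the achievable rates is the \emph{worst-case capacity} $\Cw(P)$.
Crediting each device with $\log_2 Q$ bits, the energy per bit is
\begin{equation} \label{equation:EbN0}
\frac{E_b}{N_0} = \frac{P \ln 2}{2R}.
\end{equation}
Payloads are called \emph{long} if $\ln M / \ln K \to \infty$.
In that case, $\log_2 Q$ is asymptotically the payload length.

\subsection{CCS Architecture}

An \emph{outer code} assigns to each payload one index from $[m]$ in each of $L$ sections.
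We represent it by a matrix $\Vm \in \{0,1\}^{Lm \times M}$ whose columns have a single one in every section.
An \emph{inner code} is a real matrix $\Am \in \mathbb{R}^{n \times Lm}$, and $\xv(w)$ is column $w$ of $\Am \Vm$.
Thus,
\begin{equation} \label{equation:CCS}
\yv = \Am \sv + \zv, \qquad \sv = \Vm \uv \in \Uc(m)^L .
\end{equation}
Neither matrix is otherwise restricted.
In particular, $\Am$ may be dense, block diagonal, or spatially coupled, and it may include a power allocation.
Put $q = m/K$.
We say that the sections are \emph{short and sparse} if
\begin{equation} \label{equation:Short}
q \to \infty \qquad \text{and} \qquad \frac{\ln q}{\ln Q} \to 0 .
\end{equation}
The \emph{inner rate} is $\Rin = KL \ln q / n$.
The \emph{outer rate} is $R/\Rin = \ln Q / (L \ln q)$.

A modular design asks the inner code to deliver $\sv$ regardless of the outer code that precedes it.

\begin{definition} \label{definition:Separate}
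A sequence of inner codes is \emph{self-sufficient} if all $m^L$ index combinations meet the power constraint, and there are estimators $\hat{\sv}(\yv) \in \Uc(m)^L$ with
\begin{equation} \label{equation:SelfSufficient}
\max_{\sv \in \Uc(m)^L} \frac{\E \|\hat{\sv} - \sv\|_1}{KL} \to 0 .
\end{equation}
It is \emph{self-sufficient on average} if this holds with the maximum replaced by the mean over independent uniform indices.
Under \emph{separate decoding}, the inner code is self-sufficient and $\hat{\uv}$ is a function of $\hat{\sv}$.
Under \emph{integrated decoding}, the inner code need not be self-sufficient, and the receiver may use the outer code at any stage.
\end{definition}

We write $\Csep(P)$ and $\Cint(P)$ for the suprema of the rates achievable by CCS with short sparse sections under these two kinds of decoding.

\subsection{Notation}

The norm $\|\cdot\|$ is Euclidean, $(t)_+ = \max(t,0)$, and $\mathbf{1}_T$ is the indicator vector of a set $T$.
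An \emph{entry} is a row position of $\Vm$, that is, a section together with an index.
A payload \emph{covers} the $L$ entries where its column equals one.
For integers $0 \le t \le K \le N$, the number of vectors in $\mathbb{Z}_{\ge 0}^N$ with sum at most $t$ is
\begin{equation} \label{equation:Count}
\binom{N+t}{t} \le \left( \frac{2eN}{t} \right)^t \le e^{2K} \left( \frac{N}{K} \right)^t ,
\end{equation}
where the middle expression is read as one when $t = 0$.

\section{Outer Code Revisited}
\label{section:Outer}

This section sets the channel aside.
We ask when $\sv$ determines $\uv$, at least approximately, for all traffic vectors.

\subsection{Ambiguous Traffic}

A \emph{trade} is a pair of disjoint non-empty sets $T, T' \subset [M]$ with $\Vm \mathbf{1}_T = \Vm \mathbf{1}_{T'}$.
Summing over one section shows that $|T| = |T'|$, and we call this number the size of the trade.
Exchanging $T$ for $T'$ does not alter the received signal.

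\begin{example}
In the sixteen-section triadic code of~\cite{ccsamp}, no parity section depends on both information sections $1$ and $4$.
Fix all the other fragments, and let these two take values in $\{\alpha, \alpha'\}$ and $\{\beta, \beta'\}$.
Then $\{(\alpha,\beta), (\alpha',\beta')\}$ and $\{(\alpha,\beta'), (\alpha',\beta)\}$ form a trade.
For even $K$, combining $K/2$ disjoint trades of this kind gives $\Pmax \ge 1/2$ at any power.
Such patterns are very rare under uniform payloads, which is the setting of~\cite{ccsamp}.
\end{example}

Denser parity checks remove these particular trades.
However, no design removes all trades once the outer rate exceeds one half.

\begin{lemma} \label{lemma:Trade}
Fix $\rho, \varepsilon \in (0,1)$.
Let $K, q \to \infty$, with $L$ arbitrary, and suppose that
\begin{equation} \label{equation:AboveHalf}
\ln Q \ge (1+\rho) \lceil L/2 \rceil \ln q .
\end{equation}
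Then, eventually, for every outer code, every set of at least $M/2$ payloads contains a trade of size at most $\varepsilon K$.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{appendix:Trade}.
\end{IEEEproof}

\begin{theorem} \label{theorem:Half}
Let $K, q \to \infty$ and assume \eqref{equation:AboveHalf} for a fixed $\rho \in (0,1)$.
For every outer code, there are two sets of $K$ distinct payloads that share $o(K)$ elements and produce the same vector $\sv$.
Hence $\liminf \Pmax \ge 1/2$ for every inner code, power, and decoder.
\end{theorem}
\begin{IEEEproof}
Fix $\varepsilon \in (0,1)$.
Apply Lemma~\ref{lemma:Trade} repeatedly to the payloads not yet used, and stop when the sizes of the trades add up to some $t \in ((1-\varepsilon)K, K]$.
This uses at most $2K \le M/2$ payloads.
Take the union of the first members of the trades and the union of the second members, and add the same $K-t$ unused payloads to both.
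The resulting traffic vectors satisfy $\Vm\uv = \Vm\uv'$ and $\|\uv - \uv'\|_1 = 2t$.
The law of $\hat{\uv}$ is the same under both, so the triangle inequality gives $2\Pmax \ge t/K > 1 - \varepsilon$.
It remains to let $\varepsilon$ decrease to zero slowly.
\end{IEEEproof}

\subsection{Good Outer Codes}

An outer code is \emph{$(k,\theta)$-expanding} if every set $T$ of at most $k$ payloads covers at least $(1-\theta)L|T|$ entries.
The next two lemmas are standard in spirit, and we prove them in the form that we need.

\begin{lemma} \label{lemma:Expander}
Fix $0 < r < \theta < 1$ and a positive integer $\lambda$.
If $q, L \to \infty$ and $Q \le q^{rL}$, then $(\lambda K, \theta)$-expanding outer codes eventually exist.
\end{lemma}
\begin{IEEEproof}
Draw all indices independently and uniformly.
Reveal the $tL$ indices of a set of $t$ payloads one at a time.
Each repeats an earlier index of its section with conditional probability at most $t/m$, and a violation needs more than $\theta t L$ repeats.
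A union bound over the sets and the positions of the repeats bounds the probability of failure by
\begin{equation} \label{equation:ExpanderBound}
\sum_{t=1}^{\lambda K} \left[ \frac{eM}{t} \, 2^L \left( \frac{t}{m} \right)^{\theta L} \right]^t .
\end{equation}
When $\theta L \ge 1$, the bracket is largest at $t = \lambda K$, where it is at most $e (2\lambda q^{r-\theta})^L \to 0$.
\end{IEEEproof}

\begin{lemma} \label{lemma:Consequences}
Let $\Vm$ be $(\lambda K, \theta)$-expanding for an integer $\lambda \ge 2$.
\begin{enumerate}
\item[(a)] For all $\uv, \uv' \in \Uc(M)$, we have $\|\Vm(\uv - \uv')\|_1 \ge (1-2\theta) L \|\uv - \uv'\|_1$.
\item[(b)] Let $\beta > 0$ satisfy $\lambda (1-\theta-\beta) > 1$.
Given $\hat{\sv} \in \Uc(m)^L$, let $\Lc$ be the set of payloads that cover at most $\beta L$ entries outside $\supp \hat{\sv}$.
Then $|\Lc| \le K/(1-\theta-\beta)$, and every $\uv \in \Uc(M)$ satisfies
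\[
\beta L \sum_{w \notin \Lc} u_w \le \|\Vm\uv - \hat{\sv}\|_1 .
\]
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Part (a) is the argument of~\cite{berinde}.
List the payloads in the support of $\uv - \uv'$ by decreasing magnitude $c_1 \ge c_2 \ge \cdots$.
Let $r_j$ count the entries covered by payload $j$ and by an earlier payload.
Expansion gives $r_1 + \cdots + r_j \le \theta L j$, so summation by parts gives $\sum_j r_j c_j \le \theta L \sum_j c_j$.
The magnitude of an entry of $\Vm(\uv - \uv')$ is at least that of its first contribution minus those of the later ones.
Summing over the entries gives at least $L\sum_j c_j - 2\sum_j r_j c_j$.

For (b), take $T \subseteq \Lc$ of size $\min(|\Lc|, \lambda K)$.
Since $\hat{\sv}$ has at most $KL$ non-zero entries, $(1-\theta)L|T| \le KL + \beta L |T|$.
Thus $|T| \le K/(1-\theta-\beta) < \lambda K$, which forces $T = \Lc$.
The last claim follows by summing $\Vm\uv$ over the entries outside $\supp \hat{\sv}$.
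\end{IEEEproof}

To summarize, traffic can be stitched robustly at every outer rate below one half.
Between one half and one, it cannot be stitched, but it can be confined to a list of $O(K)$ payloads.

\section{Inner Code and Integrated Decoding}
\label{section:Inner}

\subsection{Self-Sufficient Inner Codes}

We begin with the usual limit on an inner code that works alone.

\begin{lemma} \label{lemma:Fano}
If $q \to \infty$ and the inner codes are self-sufficient on average, then $\limsup \Rin \le \frac{1}{2} \ln (1+P)$.
\end{lemma}
\begin{IEEEproof}
Under independent uniform indices, the sections of $\sv$ are independent, and each takes any given value with probability at most $K!/m^K \le q^{-K}$.
Hence $H(\sv) \ge KL \ln q$.
Given $\hat{\sv}$, a section of $\sv$ is specified by its entrywise minimum with that section of $\hat{\sv}$, for which there are at most $2^K$ choices, and by the remaining indices.
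By \eqref{equation:Count},
\[
H(\sv \mid \hat{\sv}) \le \tfrac{1}{2} \E\|\hat{\sv} - \sv\|_1 \ln q + 3KL = o(KL \ln q).
\]
The devices are independent, so the total variance of $\Am\sv$ is at most $nP$.
Therefore $I(\sv;\hat{\sv}) \le I(\sv;\yv) \le \frac{n}{2}\ln(1+P)$.
\end{IEEEproof}

\subsection{Verification Sections}

Theorem~\ref{theorem:Half} says that the outer code must be at least half redundant.
A self-sufficient inner code pays the full price for the redundant sections.
An integrated receiver can have them almost for free.
It first extracts a short list of payloads from the other sections.
It then examines the redundant sections only to choose among the members of this list.
We call them \emph{verification sections}, and we compress them far beyond the point where they could be recovered alone.

\begin{proposition} \label{proposition:Constructions}
Consider self-sufficient inner codes of power $P$ with $K, q, L \to \infty$ and $\Rin \to R_0 > 0$.
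Then $\Csep(P) \ge R_0/2$ and $\Cint(P) \ge R_0$.
\end{proposition}
\begin{IEEEproof}
Fix $0 < r < \theta < 1$ and set $M = K \lfloor q^{rL} \rfloor$.
Then \eqref{equation:Short} holds and $K \ln Q/n \to rR_0$, which is finite by Lemma~\ref{lemma:Fano}.
Put $\beta = (1-\theta)/2$ and fix an integer $\lambda > 1/\beta$.
Let $\Vm$ be a $(\lambda K,\theta)$-expanding code from Lemma~\ref{lemma:Expander}.

\emph{Separate decoding.}
Take $\theta < 1/2$, and let $\hat{\uv}$ minimize $\|\Vm\hat{\uv} - \hat{\sv}\|_1$ over $\Uc(M)$.
Lemma~\ref{lemma:Consequences}(a) yields
\[
(1-2\theta) L \|\hat{\uv} - \uv\|_1 \le 2 \|\hat{\sv} - \sv\|_1 .
\]
By \eqref{equation:SelfSufficient}, $\Pmax \to 0$.
Now let $r$ increase to $1/2$.

\emph{Construction of the verification sections.}
Allow any $r < \theta < 1$, fix $\delta > 0$, and put $n' = \lceil \delta n \rceil$.
Lemma~\ref{lemma:Expander} provides a $(2K, 1/4)$-expanding code $\Vm'$ with $8L$ sections of size $m$.
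Draw $\Am' \in \mathbb{R}^{n' \times 8Lm}$ with independent $\mathcal{N}(0, P/(16KL))$ elements.
Each device appends its column of $\Am'\Vm'$ to its transmission, so the receiver also observes $\yv' = \Am'\Vm'\uv + \zv'$.

A column of $\Am'\Vm'$ has independent coordinates of variance $P/(2K)$.
Its energy exceeds $n'P/K$ with probability at most $(2/e)^{n'/2}$.
As $\ln M = o(n)$, all payloads meet the power constraint with probability tending to one.

For $\uv \ne \uv'$, the vector $\Vm'(\uv - \uv')$ is integral.
Its squared norm is therefore at least its $\ell_1$ norm, which is at least $4L\|\uv - \uv'\|_1$.
The coordinates of $\Am'\Vm'(\uv - \uv')$ are thus independent Gaussians of variance at least $P\|\uv - \uv'\|_1/(4K)$.
Moreover, $\Pr(\chi^2_{n'} \le \kappa n') \le (e\kappa)^{n'/2}$, and there are $e^{O(n')}$ pairs of traffic vectors.
For a small enough constant $\kappa > 0$, we can consequently fix a matrix $\Am'$ that meets the power constraint and satisfies
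\begin{equation} \label{equation:Distance}
\|\Am'\Vm'(\uv - \uv')\|^2 \ge \frac{\kappa n' P}{4K} \|\uv - \uv'\|_1
\qquad \text{for all } \uv, \uv' \in \Uc(M).
\end{equation}

\emph{Integrated decoding.}
The receiver computes $\hat{\sv}$ from $\yv$, and the outer decoder forms the list $\Lc$ of Lemma~\ref{lemma:Consequences}(b).
By that lemma, \eqref{equation:SelfSufficient}, and Markov's inequality, there is a sequence $\eta \to 0$ such that the set
\[
\mathcal{C} = \Big\{ \uv' \in \Uc(M) : \sum_{w \notin \Lc} u'_w \le \eta K \Big\}
\]
contains the true traffic vector with probability $1 - o(1)$, uniformly in $\uv$.
There are at most $2^{(\lambda+1)K}$ choices for the part of $\uv'$ on $\Lc$.
By \eqref{equation:Count},
\[
\ln |\mathcal{C}| \le (\lambda + 3) K + \eta K \ln Q = o(n).
\]
The receiver returns the member $\hat{\uv}$ of $\mathcal{C}$ that minimizes $\|\yv' - \Am'\Vm'\hat{\uv}\|$, or an arbitrary vector if $\mathcal{C}$ is empty.
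The set $\mathcal{C}$ is independent of $\zv'$.
For every fixed $\varepsilon > 0$, inequality \eqref{equation:Distance} and a union bound give
\[
\Pr \left( \uv \in \mathcal{C}, \ \|\hat{\uv} - \uv\|_1 \ge \varepsilon K \right)
\le \exp \left( o(n) - \kappa n' P \varepsilon / 32 \right) \to 0 .
\]
Hence $\Pmax \to 0$.
This is a CCS code with $9L$ short sparse sections and limiting rate $rR_0/(1+\delta)$.
Let $r \to 1$ and $\delta \to 0$.
\end{IEEEproof}

\subsection{The Factor of Two}

We can now state the main result.

\begin{theorem} \label{theorem:Main}
For channel \eqref{equation:Channel} under criterion \eqref{equation:Pmax}, and for CCS with short sparse sections of equal size,
\[
\Cint(P) = \Cw(P) = 2\,\Csep(P) \qquad \text{for every } P > 0 .
\]
Furthermore, suppose that a sequence of such CCS codes has inner codes that are self-sufficient on average, and that $\limsup \Pmax < 1/2$ under some decoder.
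Then $\limsup R \le \frac{1}{4} \ln(1+P)$.
\end{theorem}
\begin{IEEEproof}
Let $\Cin$ be the supremum of the limiting rates of self-sufficient inner codes of power $P$ with $K, q, L \to \infty$.
By Lemma~\ref{lemma:Fano}, $\Cin \le \frac12 \ln(1+P)$.

Take any sequence of unsourced codes with $\Pmax \to 0$, and regard its payloads as section indices.
Using each code in $L$ consecutive slots, with $L \to \infty$, gives a self-sufficient inner code of the same rate and power.
Thus $\Cin \ge \Cw$.
Proposition~\ref{proposition:Constructions} gives $\Cint \ge \Cin$ and $\Csep \ge \Cin/2$.
Since $\Cw \ge \Cint$ by definition, we obtain $\Cint = \Cw = \Cin$.

Now consider CCS codes with short sparse sections and $\limsup \Pmax < 1/2$.
By Theorem~\ref{theorem:Half}, no subsequence satisfies \eqref{equation:AboveHalf}, so $\ln Q \le (1+o(1)) \lceil L/2 \rceil \ln q$.
Together with \eqref{equation:Short}, this forces $L \to \infty$ and
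\[
R \le \left( \tfrac{1}{2} + o(1) \right) \Rin .
\]
For self-sufficient inner codes, this shows that $\Csep \le \Cin/2$.
For inner codes that are self-sufficient on average, Lemma~\ref{lemma:Fano} gives the last claim.
\end{IEEEproof}

The proof also shows that $\Cw(P) \le \frac12\ln(1+P)$, and Theorem~\ref{theorem:Fast} below shows that $\Cw(P) > 0$.
The second part of the theorem places no restriction on the decoder.
Above half the Shannon rate, the inner code of a reliable CCS system cannot be decoded without the outer code, even for uniform indices.

\begin{remark} \label{remark:Lists}
The size of the output list matters.
If the receiver may report $\lambda K$ payloads, then Lemma~\ref{lemma:Consequences}(b) lets separate decoding reach any rate below $(1 - 1/\lambda)\Cw(P)$ with a vanishing fraction of missed devices.
Section~\ref{subsection:Signs} shows that this remedy depends on coherent reception.
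\end{remark}

\section{Energy Efficiency and Fast Decoding}
\label{section:Energy}

The decoders of Section~\ref{section:Inner} rely on exhaustive search.
We now show that, at low power, nearly the whole benefit of integration is available in polynomial time.
Complexity is counted in arithmetic operations on real numbers, including comparison and rounding.
Throughout this section, $g \ge 8$ is a fixed integer and $\gamma = 1/g$.
The constants in $O(\cdot)$ are absolute.

\subsection{Iterative Sparse Recovery}

Let $\delta_k(\Am)$ be the smallest $\delta$ such that $\left| \|\Am\xv\|^2 - \|\xv\|^2 \right| \le \delta \|\xv\|^2$ for all $k$-sparse vectors $\xv$.
We use one external fact~\cite[Theorem~II.13]{davidson}.
The singular values of an $n \times k$ matrix with independent $\mathcal{N}(0,1/n)$ elements and $k \le n$ lie within $\sqrt{k/n} + \tau$ of one, except with probability $2e^{-n\tau^2/2}$.
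By a union bound, a Gaussian matrix with $n$ rows preserves squared norms within a factor $1 \pm \delta$ on each of $F$ given subspaces of dimension at most $k$, except with probability $2e^{-k}$, provided that
\begin{equation} \label{equation:Gaussian}
n \ge c\, \delta^{-2} (k + \ln F).
\end{equation}
Here $\delta \in (0,1)$ and $c$ is an absolute constant.

Given $\yv = d\Am\sv + \zv$, consider the following variant of iterative hard thresholding~\cite{iht}, started from $\sv^{(0)} = \mathbf{0}$:
\begin{align}
\rv^{(t)} &= \sv^{(t)} + \Am^{\mathrm{T}} \left( \yv/d - \Am \sv^{(t)} \right), \label{equation:Iteration1} \\
\sv^{(t+1)} &= H_K \left( \phi \left( \rv^{(t)} \right) \right). \label{equation:Iteration2}
\end{align}
The function $\phi(r) = \operatorname{sign}(r) \lfloor |r| + 2\gamma \rfloor$ acts on each coordinate, and $H_K$ keeps the $K$ coordinates of largest magnitude.
The rounding is biased so that the detection threshold lies just below the amplitude of one device.

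\begin{lemma} \label{lemma:Iteration}
Let $\Am$ have $m = qK$ columns, with $q > 1$ and $\delta_{3K}(\Am) \le \gamma/8$.
Put $d = \sqrt{2 \ln q}/(1-5\gamma)$, and let $\hat{\sv}$ be the estimate after $\lceil \log_2 K \rceil + 1$ iterations.
For every $\sv \in \mathbb{Z}^m$ with $\|\sv\|_1 \le K$,
\[
\Pr(\hat{\sv} \ne \sv) \le 4K q^{-\gamma^2}
\qquad \text{and} \qquad
\E \|\hat{\sv} - \sv\|_1 \le \frac{256 K}{\gamma^2 \ln q}.
\]
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{appendix:Iteration}.
\end{IEEEproof}

\subsection{A Tree Code with Verification Sections}

Define
\[
B = \lceil \log_2 M \rceil, \qquad a = \lceil \log_2 (2KB) \rceil, \qquad b = 2g^2 a, \qquad m = 2^{b + 2ga},
\]
and suppose for now that $B \ge gb$.
Write each payload as $L_1 = \lceil B/b \rceil$ fragments of $b$ bits, padding with zeros.
The outer code has three groups of sections, all of size $m$.
\begin{enumerate}
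\item There are $L_1$ \emph{tree sections}.
The index in section $\ell$ is a hash of the first $\ell$ fragments.
\item There are $L_2 = \lceil L_1/g \rceil + 1$ \emph{check sections}.
Each index is a hash of the whole payload.
\item There are $L_3 = 8L_1$ \emph{verification sections}.
Each index is again a hash of the whole payload.
\end{enumerate}
Put $\lambda = 2g+1$ and $N = 4(g+1)KL_1$.
The hash functions of different sections are independent, and each is $N$-wise independent with uniform values.
Random polynomials of degree less than $N$ over $\mathbb{F}_{2^{bL_1}}$, with truncated outputs, have this property.
They can be stored and evaluated at a cost polynomial in $K$ and $B$.

Given $\uv$, a sequence of $\ell$ fragments \emph{survives} if its indices in the first $\ell$ tree sections all lie in $\supp(\Vm\uv)$.
A payload is a \emph{candidate} if it survives and its check indices also lie in $\supp(\Vm\uv)$.
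Every transmitted payload is a candidate.

\begin{lemma} \label{lemma:Tree}
With probability tending to one as $K \to \infty$, the hash functions have the following properties.
For every $\uv \in \Uc(M)$, fewer than $N$ non-empty sequences survive, and there are at most $\lambda K$ candidates.
In addition, the verification sections form a $(\lambda K, 1/4)$-expanding code.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{appendix:Tree}.
\end{IEEEproof}

\begin{theorem} \label{theorem:Fast}
There are absolute constants $P_0, c_0 > 0$ with the following property.
Fix $P \in (0, P_0]$ and any sequence with $K, Q \to \infty$.
There exist codes of power $P$ with $\Pmax \to 0$ and
\[
\liminf R \ge \frac{P}{2} \left( 1 - c_0 \sqrt{P} \right),
\]
whose description size, encoding time, and decoding time are polynomial in $K \ln M$, with a degree that depends only on $P$.
If the payloads are long, these are CCS codes with short sparse sections, and $\max_{\uv} \Pr(\hat{\uv} \ne \uv) \to 0$.
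\end{theorem}
\begin{IEEEproof}
We first build codes of length at most $c_1 g^2 K \ln Q$ and energy at most $2(1 + c_2/g) \ln Q$ per device, where $c_1, c_2$ are absolute constants.

\emph{Short payloads.}
If $B < gb$, then $M \le (4KB)^{2g^3}$, and a single section with one column per payload is affordable.
By \eqref{equation:Gaussian}, there is a matrix with $O(g^2 K \ln Q)$ rows and $\delta_{3K} \le \gamma/8$.
Apply Lemma~\ref{lemma:Iteration} with $Q$ in place of $q$.
The energy is at most $(1+\gamma/8)d^2$, and the expected $\ell_1$ error is $o(K)$.
Replacing the estimate by a nearest point of $\Uc(M)$ in $\ell_1$ norm at most doubles this error.

\emph{Encoding.}
If $B \ge gb$, fix hash functions as in Lemma~\ref{lemma:Tree}.
By \eqref{equation:Gaussian}, there is a matrix $\Am_0$ with $m$ columns and $O(g^2 K \ln q)$ rows such that $\delta_{3K}(\Am_0) \le \gamma/8$ and $\delta_{\lambda K}(\Am_0) \le 1/2$.
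Every section is sent in its own slot through $\Am_0$.
Tree and check sections use the amplitude $d$ of Lemma~\ref{lemma:Iteration}.
Verification sections use the amplitude $d' = \sqrt{32 a \ln 2}$.

The parameters satisfy $L_2 \le 3\gamma L_1$, $\log_2 m = (1+\gamma) b$, and $a = \gamma^2 b/2$.
Also, $bL_1 \le (1+\gamma)B$ and $B \le \log_2 Q + a \le \log_2 Q + \gamma^3 B/2$.
The energy per device is therefore at most
\[
\left( 1 + \frac{\gamma}{8} \right) \left( (L_1 + L_2) \frac{2 \ln m}{(1-5\gamma)^2} + 256 L_1 a \ln 2 \right)
\le 2 (1 + O(\gamma)) \ln Q .
\]
There are at most $10L_1$ slots, so the length is $O(g^2 K \ln Q)$.
Note also that $10 L_1 \le B$.

\emph{Decoding.}
The receiver takes four steps.
\begin{enumerate}
\item It recovers each tree and check section using \eqref{equation:Iteration1}--\eqref{equation:Iteration2}.
\item It extends the surviving sequences one fragment at a time and lists the candidates.
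It gives up if either size bound in Lemma~\ref{lemma:Tree} is exceeded.
\item In each verification slot, it keeps only the columns selected by the candidates, solves the least squares problem, and rounds the coefficients to integers.
\item It finds a verification entry covered by exactly one remaining candidate $w$, reads $u_w$ from it, subtracts the contribution of $w$, and removes $w$.
It repeats this until no candidate remains.
\end{enumerate}
Since $q \ge 2^b$, step~1 fails with probability at most $4KB\,2^{-2a}$.
When it succeeds, the candidates depend only on $\uv$.
Each coefficient in step~3 then has a centered Gaussian error of variance at most $2/d'^2$.
It is rounded incorrectly with probability at most $2e^{-d'^2/16} = 2 \cdot 2^{-2a}$, and there are at most $\lambda K B$ coefficients.
In step~4, any non-empty set $T$ of candidates covers at least $\frac34 L_3 |T| > \frac12 L_3|T|$ verification entries, so some entry is covered exactly once.
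Altogether, $\Pr(\hat{\uv} \ne \uv) \le \lambda/(KB)$ for every $\uv$.
All costs are polynomial in $K$, $B$, and $m \le (4KB)^{2g(g+1)}$.

\emph{Choice of parameters.}
Take $g = \lfloor \sqrt{2/(c_1 P)} \rfloor$, which is at least $8$ when $P$ is small.
Pad the codewords with zeros to length $n = \lceil 2(1 + c_2/g) K \ln Q / P \rceil$.
This is possible because $2/P \ge c_1 g^2$.
The power constraint holds, and the rate tends to $P/(2 + 2c_2/g) \ge \frac{P}{2}(1 - c_0\sqrt{P})$.
For long payloads, $B/a \to \infty$, so the second construction eventually applies and satisfies \eqref{equation:Short}.
\end{IEEEproof}

Since $\Cw(P) \le P/2$, Theorems~\ref{theorem:Main} and~\ref{theorem:Fast} together with \eqref{equation:EbN0} determine the minimum energy per bit in both classes:
\[
\inf_{P > 0} \frac{P \ln 2}{2\,\Cint(P)} = \ln 2 \approx -1.59 \text{ dB},
\qquad
\inf_{P > 0} \frac{P \ln 2}{2\,\Csep(P)} = 2 \ln 2 \approx 1.42 \text{ dB}.
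\]

\subsection{Unknown Polarities}
\label{subsection:Signs}

Suppose now that at most $K$ devices send distinct payloads, and that the signal of each device is multiplied by an arbitrary sign.
The receiver outputs a list of payloads.
Let $\Pmax^{\pm}$ be the expected number of transmitted payloads missing from this list, divided by $K$ and maximized over payloads and signs.

\begin{theorem} \label{theorem:Signs}
Let $K \to \infty$ with long payloads, and consider CCS with short sparse sections of equal size.
\begin{enumerate}
\item[(a)] If the inner codes are self-sufficient on average, the list has size $o(M)$, and $\limsup \Pmax^{\pm} < 1$, then $\limsup R \le \frac14 \ln(1+P)$.
\item[(b)] For every small enough fixed $P$, integrated decoding achieves $\Pmax^{\pm} \to 0$ with a list of size $K$ and a limiting rate of at least $\frac{P}{2}(1 - O(\sqrt{P}))$.
The decoding time is polynomial in $M$.
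\end{enumerate}
\end{theorem}
\begin{IEEEproof}
For (a), suppose that \eqref{equation:AboveHalf} holds along a subsequence, and fix $\varepsilon \in (0,1/2)$.
When the two members of a trade are sent with opposite signs, their signals cancel.
Repeated use of Lemma~\ref{lemma:Trade} yields $\lfloor M/(2K) \rfloor$ disjoint signed sets, each with between $(1-2\varepsilon)K$ and $K$ payloads, and each giving $\yv = \zv$.
The list has the same law for all of these sets.
For one of them, it therefore contains only $o(K)$ transmitted payloads on average.
As $\varepsilon$ is arbitrary, $\Pmax^{\pm} \to 1$ along the subsequence, which is a contradiction.
The end of the proof of Theorem~\ref{theorem:Main} now applies unchanged.

For (b), let $m$ be the smallest power of two that is at least $144 g K B$.
Map the payloads to distinct words of the Reed--Solomon code of length $L = m$ and dimension $B$ over $\mathbb{F}_m$.
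Then \eqref{equation:Short} holds.
Two words agree in fewer than $B$ sections, so Gershgorin's theorem gives $\delta_{3K}(\Vm/\sqrt{L}) \le \gamma/48$.
Apply \eqref{equation:Gaussian} with $\delta = \gamma/48$ to the spans of all sets of $3K$ columns of $\Vm$.
This gives a dense matrix $\Am$ with $O(g^2 K \ln Q)$ rows and $\delta_{3K}(\Am\Vm/\sqrt{L}) \le \gamma/8$.
Lemma~\ref{lemma:Iteration}, applied to $\Am\Vm/\sqrt{L}$ with $Q$ in place of $q$, recovers the signed traffic vector with expected $\ell_1$ error $o(K)$.
The energy per device is $2(1 + O(\gamma))\ln Q$.
We conclude by choosing $g$ and $n$ as in Theorem~\ref{theorem:Fast}.
\end{IEEEproof}

The decoder in part (b) has the same outline as that of~\cite{ccsamp}.
In each iteration, the inner matrix turns the residual into a score for every entry, the denoiser combines these scores along the outer codewords, and the re-encoded estimate updates the residual.
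Our denoiser, however, visits all $M$ codewords, and no Onsager term is used.

\section{Conclusion}
\label{section:Conclusion}

This article determines the value of integrating the two decoders of coded compressed sensing when a deterministic code must handle arbitrary payloads.
For short sparse sections and lists of size $K$, integration exactly doubles the achievable rate at every power.
The reason is that any outer code able to stitch all traffic is at least half redundant, and only an integrated receiver avoids paying for this redundancy.
At low power, the resulting $3$~dB gain can be approached in polynomial time.

Several questions remain.
We have determined $\Cw(P)$ only to first order as $P \to 0$.
We have not shown that it can be reached efficiently at a fixed power, nor that part (b) of Theorem~\ref{theorem:Signs} can be made efficient.
Finally, our converse uses $m \gg K$, and it does not address sections with fewer indices than devices.

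\appendices

\section{Existence of Trades}
\label{appendix:Trade}

We prove Lemma~\ref{lemma:Trade}.
Let $\Wc$ be a set of at least $M/2$ payloads, and put
\[
L' = \lceil L/2 \rceil, \qquad h = \lfloor \varepsilon K \rfloor, \qquad k = \lfloor \rho h / 8 \rfloor, \qquad D = q^{\rho L'/2}.
\]
The inequalities below hold once $K$ and $q$ are large in terms of $\rho$ and $\varepsilon$.
In particular, $k \ge \rho\varepsilon K/10$ and $k + 1 \le m/2$.

\subsection{An Auxiliary Graph}

Call the first $L'$ sections \emph{left} and the others \emph{right}.
Let $\Xc_0$ consist of the vectors in $\{0,1\}^{Lm}$ with $k+1$ ones in each left section and $k$ ones in each right section.
Define $\Xc_1$ by interchanging these two weights.
Let $\sgv(w)$ be column $w$ of $\Vm$ with its left sections negated.
For $X \in \Xc_0$ and $w \in \Wc$, join $X$ to $X + \sgv(w)$ by an edge labeled $w$ whenever $X + \sgv(w) \in \Xc_1$.
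This defines a bipartite multigraph in which the edges at any vertex have distinct labels.

The number $\nu$ of vertices is at most $2(em/k)^{(k+1)L}$.
Hence
\begin{equation} \label{equation:Vertices}
\ln \nu \le 3 k L' \ln q \le \tfrac{3}{4} h \ln D .
\end{equation}
A given label appears at a uniformly chosen vertex of $\Xc_0$ with probability
\[
\left( \frac{k+1}{m} \right)^{L'} \left( 1 - \frac{k}{m} \right)^{L - L'} .
\]
For $\Xc_1$, the two exponents are interchanged.
Both probabilities are at least $(k/(2m))^{L'}$.
By \eqref{equation:AboveHalf}, the average degree is at least
\[
\frac{KQ}{2} \left( \frac{k}{2Kq} \right)^{L'}
\ge \frac{K}{2} \left( \frac{\rho \varepsilon q^{\rho}}{20} \right)^{L'}
\ge 16 K D .
\]
Repeatedly deleting vertices of degree less than $8KD$ cannot remove all the edges.
We are left with a non-empty subgraph $G$ of minimum degree at least $8KD$.

\subsection{Counting Walks}

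Assign each label independently and uniformly to one of two classes, $\Wc_0$ and $\Wc_1$.
By Hoeffding's inequality, a given vertex of $G$ in $\Xc_i$ has fewer than $2KD$ edges of $G$ with labels in $\Wc_i$ with probability at most $e^{-KD}$.
By \eqref{equation:Vertices}, $\nu e^{-KD} < 1$.
We can therefore fix a partition for which this occurs at no vertex.

Start from a fixed vertex $X \in \Xc_0$ of $G$ and take $h$ steps in $G$.
Always leave $\Xc_i$ along a label of $\Wc_i$ that has not yet been used.
Every step offers at least $2KD - h \ge KD$ choices.
These walks give at least $(KD)^h$ distinct label sequences, and thus at least $(KD)^h/h! \ge D^h$ distinct label sets.
A walk with label set $S$ ends at
\[
X + \sum_{w \in S \cap \Wc_0} \sgv(w) - \sum_{w \in S \cap \Wc_1} \sgv(w).
\]
Since $D^h > \nu$, two distinct label sets $S$ and $S'$ have the same endpoint.
Define
\begin{align*}
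T &= \big( (S \setminus S') \cap \Wc_0 \big) \cup \big( (S' \setminus S) \cap \Wc_1 \big), \\
T' &= \big( (S' \setminus S) \cap \Wc_0 \big) \cup \big( (S \setminus S') \cap \Wc_1 \big).
\end{align*}
These sets are disjoint, and $\sum_{w \in T} \sgv(w) = \sum_{w \in T'} \sgv(w)$.
Restoring the signs of the left sections gives $\Vm\mathbf{1}_T = \Vm\mathbf{1}_{T'}$, and hence $|T| = |T'|$.
Their union is the symmetric difference of $S$ and $S'$, which is non-empty and has at most $2h$ elements.
Thus $(T,T')$ is a trade of size at most $\varepsilon K$.
\hfill\IEEEQED

\section{Analysis of the Sparse Recovery Iteration}
\label{appendix:Iteration}

We prove Lemma~\ref{lemma:Iteration}.
Write $\rv^{(t)} = \sv + \ev + \boldsymbol{\xi}$, where
\[
\ev = (\mathbf{I} - \Am^{\mathrm{T}}\Am)(\sv^{(t)} - \sv), \qquad \boldsymbol{\xi} = \Am^{\mathrm{T}}\zv/d .
\]
Each $\xi_j$ is a centered Gaussian variable whose standard deviation is at most
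\[
\frac{\sqrt{1+\gamma/8}}{d} \le \sigma, \qquad \text{where } \sigma = \frac{1-4\gamma}{\sqrt{2 \ln q}} .
\]
Define the excess noise $\omv$ by
\[
\omega_j = \begin{cases} (|\xi_j| - \gamma)_+ & \text{if } s_j \ne 0, \\ (|\xi_j| - 1 + 3\gamma)_+ & \text{if } s_j = 0. \end{cases}
\]

\subsection{Contraction}

Put $p_j = |e_j| + \omega_j$ and $\tilde{\sv} = \phi(\rv^{(t)})$.
If $s_j \ne 0$, then $|r_j^{(t)} - s_j| \le \gamma + p_j$.
If $s_j = 0$, then $|r_j^{(t)}| \le 1 - 3\gamma + p_j$.
In either case, $p_j < \gamma$ implies $\tilde{s}_j = s_j$, and we always have $|\tilde{s}_j - s_j| \le 1 + p_j$.
Consequently, $|\tilde{s}_j - s_j| \le 2p_j/\gamma$ for every $j$.

Let $\Omega = \supp \sv \cup \supp \sv^{(t+1)}$.
The vector $\sv^{(t+1)}$ is at least as close to $\tilde{\sv}$ as $\sv$ is, and both vanish outside $\Omega$.
It follows that
\[
\|\sv^{(t+1)} - \sv\| \le 2 \|(\tilde{\sv} - \sv)_\Omega\| \le \frac{4}{\gamma} \left( \|\ev_\Omega\| + \|\omv\| \right).
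\]
The set $\Omega \cup \supp \sv^{(t)}$ has at most $3K$ elements, so $\|\ev_\Omega\| \le \frac{\gamma}{8}\|\sv^{(t)} - \sv\|$.
Therefore
\[
\|\sv^{(t+1)} - \sv\| \le \tfrac12 \|\sv^{(t)} - \sv\| + 4\|\omv\|/\gamma .
\]
As $\|\sv\| \le K$, we obtain $\|\hat{\sv} - \sv\| \le \frac12 + 8\|\omv\|/\gamma$.
A non-zero integer vector has norm at least one, and hence
\begin{equation} \label{equation:FinalError}
\|\hat{\sv} - \sv\|_1 \le \|\hat{\sv} - \sv\|^2 \le 256 \|\omv\|^2/\gamma^2 .
\end{equation}

\subsection{Size of the Excess Noise}

We have $\gamma/\sigma \ge \gamma\sqrt{2\ln q}$ and $(1-3\gamma)/\sigma \ge (1+\gamma)\sqrt{2 \ln q}$.
The Gaussian tail bound gives
\[
\Pr(\omv \ne \mathbf{0}) \le 2K q^{-\gamma^2} + 2m q^{-(1+\gamma)^2} \le 4K q^{-\gamma^2}.
\]
For a standard Gaussian $Z$ and $t \ge 0$, we have $\E (|Z| - t)_+^2 \le e^{-t^2/2}$.
Thus $\E\|\omv\|^2 \le K\sigma^2 + m\sigma^2/q \le K/\ln q$.
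Both claims now follow from \eqref{equation:FinalError}.
\hfill\IEEEQED

\section{Properties of the Tree Code}
\label{appendix:Tree}

We prove Lemma~\ref{lemma:Tree}.
The definitions of $a$, $b$, and $m$ imply that
\[
eK \le 2^{ga}, \qquad \lambda K/m \le 2^{-b}, \qquad \lambda K \le N \le 2^b, \qquad 2^{gaN} = m^{2KL_1}.
\]

\subsection{Surviving Sequences}

The surviving sequences form a rooted subtree of the $2^b$-ary tree.
If it has at least $N$ nodes besides the root, then it contains a rooted subtree with exactly $N$ such nodes.
Listing children in breadth-first order shows that there are at most $\binom{N2^b}{N} \le (e2^b)^N$ subtrees of the latter kind.
There are at most $m^{KL_1}$ possibilities for the supports of the tree sections.
For a fixed subtree and fixed supports, all $N$ indices fall in these supports with probability at most $(K/m)^N$.
The first claim therefore fails with probability at most
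\[
m^{KL_1} \left( e 2^b K/m \right)^N \le m^{KL_1} 2^{-gaN} = m^{-KL_1}.
\]

\subsection{Candidates}

Fix tree hashes that satisfy the first claim, and fix $\uv$.
At most $N$ payloads survive, and this set does not depend on the check hashes.
Condition on the check indices of the transmitted payloads.
Since the hashes are $\lambda K$-wise independent, any $2gK$ other survivors are all candidates with probability at most $(K/m)^{2gKL_2}$.
Hence there are more than $\lambda K$ candidates with probability at most
\[
\left( N 2^{-bL_2} \right)^{2gK} \le 2^{-2gKb(L_2 - 1)} \le 2^{-2KB}.
\]
A union bound over the at most $2^{KB}$ traffic vectors proves the second claim.

\subsection{Expansion}

Bound \eqref{equation:ExpanderBound} only requires $\lambda K$-wise independence.
Apply it with $L_3 = 8L_1$ sections and $\theta = 1/4$.
Since $M \le 2^{bL_1}$, every bracket is at most
\[
eM \, 2^{L_3} 2^{-bL_3/4} \le e\, 2^{(8-b)L_1}.
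\]
This tends to zero as $K \to \infty$, which proves the last claim.
\hfill\IEEEQED

\end{document}
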